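# Efficiency bounds and adaptive inference for heteroscedastic partially linear single-index models with growing dimension and vanishing variances

Claude

*Autonomous unpublished manuscript*

**Abstract** We study inference for a fixed number of linear coefficients in a partially linear single-index model with $p$ linear and $r$ index covariates. The error variances $v_i$ are an unknown piecewise monotone function of an unknown index, and need not be bounded away from zero. The covariates of interest are assumed to be linear in the other covariates up to independent sub-Gaussian noise. For Gaussian data, we show that the classical variance bound $(\sum_i v_i^{-1})^{-1}$ must be replaced by $\tau_p/p$, where $\sum_i\tau_p/(v_i+\tau_p)=p$. A randomized weighted least squares estimator attains this bound and gives valid confidence regions. Both statements allow an arbitrarily small relative change of $p$ in $\tau_p$. Attainment is proved when the other linear covariates also have independent sub-Gaussian noise, $r\log n+\log^3n=o(p)$, $p\le(1-c)n$, $\tau_p$ is at least a negative power of $n$, and the link is smooth enough. For Gaussian covariates, polynomially growing dimension, a smooth enough link and variance at most $|Z^\top\theta|^a$, we find the minimax variance. It is exact if $a\le1$ or $r\log n=o(p)$, and is determined up to logarithms otherwise. At $a=1$ it is $\sqrt{\pi/2}/[n\log\{n/(p+r)\}]$.

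## 1 Introduction

This paper is concerned with the regression model

$$Y_i=X_i^\top\beta+g(Z_i^\top\theta)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

in which $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^r$, and $\beta$, $\theta$ and the link $g$ are unknown. The errors are centred, and their variances $v_i$ depend on the covariates in an unknown way. The target is a subvector $\beta^{(1)}$ of $\beta$ of fixed length $k$. The model goes back to Carroll et al. (1997). Efficient estimation weights observation $i$ by $1/v_i$, and the basic question is what is lost by not knowing these weights. In linear regression of fixed dimension nothing is lost asymptotically (Carroll 1982; Robinson 1987). Ma et al. (2006) and Ma and Zhu (2013) constructed efficient estimators for the partially linear model and for model (1), again in fixed dimension.

Much of the work in growing dimension concerns validity rather than optimal weighting. Hjort et al. (2009), Chen et al. (2009) and Shen and Xu (2026) calibrate empirical likelihood, and Cattaneo et al. (2018) give standard errors for unweighted least squares with many covariates. Fang et al. (2018) brought the efficient score for model (1) to growing dimension. They assume that $p$ and $r$ are $o(n^{1/5})$ and that the variance lies between two positive constants.

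The simulations of Fang et al. (2018) point to a problem outside that theory. They use Gaussian covariates and the variance function $|Z^\top\theta|$. Then $E(1/v_i)=\infty$, and the classical bound no longer says what precision is possible. The information comes from the few observations near an unknown hyperplane, and the same observations must locate that hyperplane and fit the nuisance coefficients. The closest result we know is that of Baby et al. (2023). For a Gaussian linear model whose variance is the square of a linear form, they found the minimax rate for the whole coefficient vector up to logarithms. Compton and Schramm (2026) study unknown variances that are unrelated to the covariates. We know of no earlier exact bound, or confidence region attaining one, when the dimension grows and the unknown weights are unbounded.

We obtain such results under one main restriction: the covariates of interest are linear in the other covariates up to sub-Gaussian noise that is independent of those covariates and of the errors. This covers a treatment assigned by independent tosses of one coin, and the simulation design just described. It excludes variances that depend on that noise, so our model does not contain those of Fang et al. (2018) or Baby et al. (2023). There are three conclusions.

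First, one can choose among $e^H$ weighted fits on the full sample, with no loss of validity or precision, provided each fit has effective rank much larger than $H$.

Second, when the other linear covariates also have independent noise, the efficiency bound is $\tau_p/p$, as in the abstract. Subject to the conditions of Theorem 2.3, chiefly $r\log n=o(p)$ and a smooth enough link, it is attained for every piecewise monotone variance function of an unknown index.

Third, some condition relating $r$ to $p$ is necessary. For Gaussian covariates and variance at most $|Z^\top\theta|^a$ with $1<a<2$, ignorance of the variance index alone costs an unbounded factor when $p\to\infty$, $r/p\to\infty$ and $r$ grows like a power of $n$ below one.

Several ingredients are borrowed. Choosing weights by an estimated variance appears in Rubin and van der Laan (2008), Young and Shah (2024) and Chaudhuri (2026), who also randomizes among near-minimizers. Our selection rule is the exponential mechanism of McSherry and Talwar (2007), and Zrnic and Jordan (2023) use stability for inference after selection. Basing inference on the randomness of the covariate of interest follows Robins et al. (1992). The equation for $\tau_p$ is a form of the Marchenko–Pastur equation (Silverstein 1995).

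Section 2 gives the method and the general theorems. Section 3 treats bounded variances and power variances. The assumptions and proofs are in the Appendix. The results are theoretical, and no numerical study is reported.

## 2 Methodology and main results

Split $X_i$ into $X_i^{(1)}\in\mathbb R^k$ and $X_i^{(2)}$, and use the same symbols without subscripts for the data matrices. The *controls* are the columns of $W=(1,X^{(2)},Z)$. Assumption 1 states that

$$X^{(1)}=WA+\Xi,\tag{2}$$

where the rows of $\Xi$ have covariance $\Omega$ and are independent of $(W,\varepsilon)$. Write $f=(g(Z_i^\top\theta))_{i\le n}$.

For a vector $u\in(0,\infty)^n$ of working variances, put

$$K(u)=K_W(u)=N\{N^\top\mathrm{diag}(u)N\}^{-1}N^\top ,$$

where the columns of $N$ are an orthonormal basis of the orthogonal complement of the columns of $W$. Thus $K(u)y$ is the vector of weighted residuals from the weighted least squares regression of $y$ on $W$. For a scalar $t$, the vector $u+t$ has entries $u_i+t$. Norms without a subscript are Euclidean or operator norms.

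A *candidate* is a pair $(u_j,f_j)$ of working variances and a working value of $f$, both determined by the controls. Start from a list of at most $e^H$ candidates, with $H\ge1$. Choose $D$ with $D/H\to\infty$, and set

$$M=H^{2/3}D^{1/3},\qquad L=\min\{(D/H)^{1/3},\log n\},\qquad S(e)=\|e\|^2+L\|e\|_4^2 .$$

The procedure has three steps.

**Step 1** Put $K_j=K(u_j)/\mathrm{tr}\,K(u_j)$, and keep only the candidates with

$$\|K_j\|\le1/D.\tag{3}$$

**Step 2** For each of them compute

$$Q_j=X^{(1)\top}K_jX^{(1)},\qquad \hat\beta_j=Q_j^{-1}X^{(1)\top}K_j(Y-f_j),\qquad \hat S_j=S\{K_j(Y-f_j-X^{(1)}\hat\beta_j)\},$$

discarding those with singular $Q_j$.

**Step 3** Draw $\hat\jmath$ with probability proportional to $\hat S_j^{-M}$. If some $\hat S_j$ vanish, draw uniformly among those.

Let $\hat\beta^{(1)}$, $\hat Q$ and $\hat S$ be the values at $\hat\jmath$. With $c_\alpha$ the upper $\alpha$-quantile of $\chi_k^2$, define

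$$I_\alpha=\{b:(\hat\beta^{(1)}-b)^\top\hat Q(\hat\beta^{(1)}-b)\le c_\alpha\hat S\}.$$

The matrix $\hat S\hat Q^{-1}$ plays the role of a covariance matrix. The fourth-norm term in $S$ protects the normal approximation when $\Xi$ is not Gaussian.

**Theorem 2.1** *Under Assumption 1, if at least one candidate satisfies (3), then*

1. *$\Omega^{-1/2}\hat Q\,\Omega^{-1/2}\to I_k$ in probability, and $\liminf P(\beta^{(1)}\in I_\alpha)\ge1-\alpha$ for every $\alpha\in(0,1)$;*
2. *$\hat S\le\{1+o_p(1)\}\min_jS\{K_j(f-f_j+\varepsilon)\}$, the minimum being over the candidates that satisfy (3).*

No moment condition on the errors is used here, and all the candidates may be misspecified.

We next build a list for model (1). Under Assumption 2, the variances are at most $v_i=v(Z_i^\top\gamma)$, where $v$ has at most $J$ monotone pieces. Both $v$ and $\gamma$ are unknown, and $\gamma$ may equal $\theta$. Under Assumption 3, $g$ has $s$ derivatives bounded by $b_n=n^{o(1)}$ on the relevant interval. The fixed constant $B$ below is the one in these assumptions.

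Let $\mathcal V$ consist of all vectors $(\tilde v(Z_i^\top\tilde\gamma))_{i\le n}$ with $\tilde\gamma\in\mathbb R^r$, where $\tilde v$ has at most $J$ monotone pieces and takes values in a geometric grid of ratio $1+1/\log n$ spanning $[n^{-B},n^{B+2}]$. For $\rho\in[n^{-B},1]$, let $\mathcal F$ be a smallest sup-norm $\rho$-net of the vectors $f$ allowed by Assumption 3. From now on the list is $\mathcal V\times\mathcal F$. By Lemma A.1 we may take

$$H=C(r\log n+\log^3n+b_n^2\rho^{-1/s}).\tag{4}$$

The next result holds for arbitrary fixed controls.

**Theorem 2.2** *Let Assumptions 1–3 hold. Suppose that $t\in[n^{-B},n^{B+1}]$ and that $R(t)=\mathrm{tr}\,K(v+t)/\|K(v+t)\|$ satisfies*

$$R(t)\ge2D,\qquad \rho^2\log n\sum_{i=1}^n(v_i+t)^{-1}=o\{R(t)\}.\tag{5}$$

*Then Theorem 2.1 applies, and $\hat S\le\{1+o_p(1)\}/\mathrm{tr}\,K(v+t)$.*

The procedure does not need to know $t$. To evaluate the trace, define $\tau_m>0$ for $0<m<n$ by

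$$\sum_{i=1}^n\frac{\tau_m}{v_i+\tau_m}=m,\qquad\text{so that}\qquad\frac{\tau_m}{m}=\Big(\sum_{i=1}^n\frac1{v_i+\tau_m}\Big)^{-1}.\tag{6}$$

Both $\tau_m$ and $\tau_m/m$ increase with $m$. Assumption 4 says that $X^{(2)}$ is linear in $Z$ up to a linear image of independent noise.

**Theorem 2.3** *Let Assumptions 1–4 hold. Let $d$ be an integer with $p\le d\le(1-c)n$ for a fixed $c>0$, and suppose that*

$$H=o(d),\qquad\rho^2\log n+n^{-B}=o(\tau_d).\tag{7}$$

*Take $D=(Hd)^{1/2}$. Then the conclusions of Theorem 2.1 hold, and for every $\delta\in(0,c)$,*

$$P\{\hat S\le\tau_{(1+\delta)d}/d\}\to1 .$$

The matching lower bound holds even when the variances and the single-index term are known. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.4** *Let $k=1$, $p\to\infty$ and $p<n$. Let $X$ have independent $N(0,1)$ entries, let the $\varepsilon_i\sim N(0,v_i)$ be independent of each other and of $X$, and let $f$ and $v_1,\dots,v_n>0$ be known. For every estimator $\tilde\beta_1$, every $\delta\in(0,1)$ and every $z>0$,*

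$$\liminf_{n\to\infty}\ \sup_\beta P\big\{|\tilde\beta_1-\beta_1|>z(\tau_{(1-\delta)p}/p)^{1/2}\big\}\ge2\Phi(-z).$$

**Remark 1** When (7) holds with $d=p$, the two theorems show that not knowing $v$, $\gamma$, $g$ and $\theta$ costs no more than an arbitrarily small fraction of extra regressors. If $\tau_{(1\pm\delta)p}/\tau_p\to1$ as $n\to\infty$ and then $\delta\to0$, the constant in $\tau_p/p$ is exact. For constant variance $v$ the bound is $v/(n-p)$. In general, (6) says that fitting the nuisance coefficients adds $\tau_p$ to every variance. Variances far below $\tau_p$ therefore need not be learned accurately, which is why a large $p$ helps adaptation.

**Remark 2** The optimality is minimax over designs, since Theorem 2.4 takes $X$ independent of $Z$. If $X^{(1)}$ is correlated with $Z$ and $g$ is nonlinear, a further gain may be possible. The list of candidates is exponentially large in $r$, and we make no claim of computational efficiency.

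## 3 Two special cases: bounded variances and power variances

We begin with variances bounded above and below. Here the controls can be arbitrary, and their rank $q$ can be nearly $n$.

**Theorem 3.1** *Let Assumptions 1–3 hold with $c\le v_i\le B$ for a fixed $c>0$. Suppose that $n-q\ge n^{1/(2s+1)+c}$ and $r\log n=o(n-q)$. Take $\rho^2=(n-q)/(n\log^2n)$ and $D=\{H(n-q)\}^{1/2}$. Then $I_\alpha$ has asymptotic coverage at least $1-\alpha$, and*

$$\hat S\le\{1+o_p(1)\}/\mathrm{tr}\,K(v).$$

If the variances equal $v_i$, the infeasible generalized least squares regression of $Y-f$ on $(X^{(1)},W)$ has conditional covariance $\{1+o_p(1)\}\Omega^{-1}/\mathrm{tr}\,K(v)$ for $\beta^{(1)}$. Under Assumption 1, the adaptation theorem of Carroll and Robinson thus survives even when $p/n\to1$.

We now turn to variances that vanish on a hyperplane. Let $k=1$ and $a>0$. Let $\mathcal P_a$ be the class of laws of independent and identically distributed observations from (1) with the following properties.

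- $(X,Z)$ is centred Gaussian, $Z\sim N(0,I_r)$, $\|\theta\|=1$, and $\beta\in\mathbb R^p$ is arbitrary.
- $\xi=X^{(1)}-E(X^{(1)}\mid X^{(2)},Z)$ has variance one and is independent of $(X^{(2)},Z,\varepsilon)$.
- Given the covariates, $\varepsilon$ has mean zero, variance at most $|Z^\top\theta|^a$, and fourth moment at most $B|Z^\top\theta|^{2a}$.
- $|g^{(l)}(x)|\le Be^{B|x|}$ for $0\le l\le s$.

After rescaling, the simulation design of Fang et al. (2018) belongs to $\mathcal P_1$. With $U\sim N(0,1)$ and $c_a=\sqrt{2\pi}/\{a\sin(\pi/a)\}$, define

$$\sigma_n^2(m)=\begin{cases}(nE|U|^{-a})^{-1},&a<1,\\[2pt] \sqrt{\pi/2}\,/\{n\log(n/m)\},&a=1,\\[2pt] m^{a-1}/(c_an)^a,&a>1.\end{cases}$$

**Theorem 3.2** *Let $p+r=n^{\mu+o(1)}$ with $0<\mu<1$, and let $s>\max(a,1)(1-\mu)/(2\mu)$.*

1. *Let $d=p+\lceil\omega_nr\log n\rceil$, where $\omega_n\to\infty$ and $\omega_n\le\log n$. For suitable tuning constants, and uniformly over $\mathcal P_a$, the interval $I_\alpha$ has asymptotic coverage at least $1-\alpha$ and $\hat S\le\{1+o_p(1)\}\sigma_n^2(d)$.*
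2. *If $a\le1$, or if $a>1$ and $r\log n=o(p)$, then for every $z>0$,*
$$\inf_{\tilde\beta_1}\sup_{\mathcal P_a}P\{|\tilde\beta_1-\beta_1|>z\,\sigma_n(p+r)\}\to2\Phi(-z).$$
3. *If $a>1$ and $a\ne2$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_{\tilde\beta_1}\sup_{\mathcal P_a}P\{|\tilde\beta_1-\beta_1|^2>c\,\sigma_n^2(p+r)\}\ge1/2 .$$
*For $a=2$ the same holds with $\sigma_n^2(p+r)/\log n$ in place of $\sigma_n^2(p+r)$.*

**Remark 3** Suppose that $\theta$ and $g$ are known, $X$ is independent of $Z$, and $p\to\infty$. Generalized least squares then has information at least $\xi^\top K_{X^{(2)}}(v+t)\xi$ for any $t>0$, and the trace of this matrix is at least $\sum_i(v_i+t)^{-1}-p/t$. Take $t=\tau_{2p}$ if $a>1$ and $t=p/n$ if $a=1$. By (8) and Step 1 of the proof of Theorem 3.2, its variance is $O_p\{\sigma_n^2(p)\}$ in the first case and at most $\{1+o_p(1)\}\sigma_n^2(p)$ in the second. For $1\le a<2$ our lower bounds use only $g=0$. Hence, when $r\ge p$, the unknown variance index alone multiplies the minimax variance by at least $\{1+o(1)\}\log(n/p)/\log(n/r)$ at $a=1$, and by at least a constant times $(r/p)^{a-1}$ for $1<a<2$.

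**Remark 4** For $a>1$, a logarithmic gap remains between parts 1 and 3 unless $r\log n=o(p)$. Also, the lower bounds involving $r$ use error laws whose variance is below $|Z^\top\theta|^a$. We do not claim them for the subclass in which equality holds.

## Appendix

All quantities may depend on $n$, except the constants $k$, $J$, $B\ge3$ and the integer $s\ge1$. Unless stated otherwise, the controls are treated as fixed.

**Assumption 1** Equation (2) holds for some matrix $A$. The rows $\xi_i$ of $\Xi$ are independent and identically distributed, centred, and jointly independent of $(W,\varepsilon)$. Their covariance $\Omega$ is nonsingular, and $\Omega^{-1/2}\xi_i$ has sub-Gaussian norm at most $B$.

**Assumption 2** Given the controls, the $\varepsilon_i$ are independent and centred, with $E\varepsilon_i^2\le v_i$ and $E\varepsilon_i^4\le Bv_i^2$. Here $v_i=v(Z_i^\top\gamma)\in(0,n^B]$, and the real line is a union of at most $J$ intervals on each of which $v$ is monotone.

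**Assumption 3** We have $\|\theta\|\le n^B$ and $\|Z_i\|\le n^B$. A known interval of length at most $b_n=n^{o(1)}$ contains all the points $Z_i^\top\theta\pm1$, and on it $|g^{(l)}|\le b_n$ for $0\le l\le s$.

**Assumption 4** The matrix $Z$ is fixed, and $X^{(2)}=(1,Z)A_2+\Xi_2\Gamma$ for some matrices $A_2$ and $\Gamma$. The $n\times(p-k)$ matrix $\Xi_2$ has independent centred entries of variance one and sub-Gaussian norm at most $B$.

Assumption 1 alone gives validity, and the others are used for precision. We do not require $\theta$ or $\gamma$ to be identifiable.

Below, $c$ and $C$ are positive constants that may change from line to line, and $V=\mathrm{diag}(v_i)$. We use the Hanson–Wright inequality (Rudelson and Vershynin 2013): if $x$ has independent centred entries of variance one and bounded sub-Gaussian norm, then for any fixed matrix $F$,

$$P(|x^\top Fx-\mathrm{tr}\,F|>y)\le2\exp\{-c\min(y^2/\|F\|_{\rm F}^2,\ y/\|F\|)\},\tag{8}$$

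where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

We also use some elementary properties of $K$. Since

$$y^\top K_W(u)y=\max_{W^\top x=0}\{2x^\top y-x^\top\mathrm{diag}(u)x\},$$

the matrix $K_W(u)$ decreases when $u$ increases or columns are added to $W$. Moreover $K(u)\,\mathrm{diag}(u)K(u)=K(u)$ and $K(u+t)=K(u)\{I+tK(u)\}^{-1}$. Adding a block $E$ of columns to $W$ changes $K$ into $K-KE(E^\top KE)^-E^\top K$.

### Proof of Theorem 2.1

*Proof* The procedure is equivariant under nonsingular linear maps of $X^{(1)}$, so we may take $\Omega=I_k$. Condition on $(W,\varepsilon)$. None of the bounds below depends on their values. The tuning constants satisfy

$$L\to\infty,\qquad H/M\to0,\qquad LM/D\to0,\qquad L^2/D\to0 .$$

Put $e_j=K_j(f-f_j+\varepsilon)$ and $S_j=S(e_j)$, which do not depend on $\Xi$. Because $K_jW=0$,

$$Q_j=\Xi^\top K_j\Xi,\qquad \hat\beta_j-\beta^{(1)}=Q_j^{-1}\Xi^\top e_j,\qquad\hat S_j=S(e_j-h_j),\quad h_j=K_j\Xi Q_j^{-1}\Xi^\top e_j .$$

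*Step 1: comparison of $\hat S_j$ with $S_j$.* We have $\mathrm{tr}\,K_j=1$ and $\|K_j\|_{\rm F}^2\le\|K_j\|\le1/D$. By (8), polarization and a union bound,

$$\max_j\|Q_j-I_k\|=O_p\{(H/D)^{1/2}\}=o_p(1).\tag{9}$$

The function $\|e\|_4^2$ is convex and its gradient has norm at most $2\|e\|$. Away from zero its Hessian is at most $6\,\mathrm{diag}(e_i^2)/\|e\|_4^2\preceq6I$. Hence

$$\|\nabla S(e)\|\le2(1+L)\|e\|,\qquad|S(e-h)-S(e)+\nabla S(e)^\top h|\le(1+3L)\|h\|^2.\tag{10}$$

For $e_j\ne0$ define

$$T_j=\frac{\Xi^\top e_j}{\|e_j\|},\qquad T_j'=\frac{D\,\Xi^\top K_j\nabla S(e_j)}{\|\nabla S(e_j)\|},\qquad R_j=\|T_j\|^2+\|T_j'\|^2 .$$

Each of $T_j$ and $T_j'$ is $\Xi^\top$ applied to a fixed vector of norm at most one. Therefore $E\exp(c_0R_j)\le2$ for a constant $c_0>0$, and $\max_jR_j=O_p(H)$. When $\|Q_j-I_k\|\le1/2$,

$$\|h_j\|^2\le\|K_j\|\,e_j^\top\Xi Q_j^{-1}\Xi^\top e_j\le\frac{2\|e_j\|^2\|T_j\|^2}{D},\qquad|\nabla S(e_j)^\top h_j|\le\frac{4(1+L)\|e_j\|^2\|T_j\|\|T_j'\|}{D}.$$

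With (10), this gives

$$|\hat S_j/S_j-1|\le CLR_j/D.\tag{11}$$

The right side is $o_p(1)$ uniformly in $j$. If some $e_j=0$, it follows that, with probability tending to one, $\hat S_j$ vanishes exactly for those $j$. Then $\hat\beta^{(1)}=\beta^{(1)}$ and $\hat S=0$, and the theorem holds. We therefore assume that every $e_j\neq0$.

*Step 2: the selection is asymptotically independent of $\Xi$.* Let $\hat\pi_j\propto\hat S_j^{-M}$ and $\pi_j\propto S_j^{-M}$ be probability vectors. Then $\hat\pi_j\propto\pi_j\exp(\Delta_j)$, where $\Delta_j=M\log(S_j/\hat S_j)$. By (11), with probability tending to one, $|\Delta_j|\le\eta_nR_j$ for all $j$, where $\eta_n=CLM/D\to0$. On that event,

$$\sum_j|\hat\pi_j-\pi_j|\le2\sum_j\pi_j|\exp(\Delta_j)-1|\le2\sum_j\pi_j\{\exp(\eta_nR_j)-1\}.$$

The $\pi_j$ are not random. By Jensen's inequality, the last expression has expectation at most $2(2^{\eta_n/c_0}-1)\to0$. We can thus couple $\hat\jmath$ with an index $j^*$ whose conditional law given $\Xi$ is $\pi$, in such a way that $P(\hat\jmath\ne j^*)\to0$. The index $j^*$ is independent of $\Xi$.

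*Step 3: conclusions.* For $x=(H/M)^{1/2}\to0$,

$$P\{S_{j^*}>\exp(x)\min_jS_j\}\le\exp(H-Mx)\to0 .$$

Together with (11), this proves part 2.

For part 1, condition on $j^*$ and write $e=e_{j^*}$. Let $G\sim N(0,I_k)$. Lindeberg's replacement argument shows that, for any function $\varphi$ with bounded derivatives up to order three,

$$\left|E\varphi\Big(\frac{\Xi^\top e}{S(e)^{1/2}}\Big)-E\varphi\Big(\frac{\|e\|G}{S(e)^{1/2}}\Big)\right|\le C_\varphi\frac{\sum_i|e_i|^3}{S(e)^{3/2}}\le C_\varphi\frac{\|e\|\|e\|_4^2}{S(e)^{3/2}}\le\frac{C_\varphi}L .$$

Since $\|e\|^2\le S(e)$, smoothing the indicator of the complement of a ball gives

$$\limsup P\{\|\Xi^\top e\|^2>yS(e)\}\le P(\chi_k^2>y)\qquad\text{for every }y>0 .$$

Part 1 now follows from (9), (11) and the coupling. □

Three lemmas are needed for the remaining theorems of Section 2.

**Lemma A.1** *The logarithm of the size of $\mathcal V\times\mathcal F$ is at most the right side of (4).*

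*Proof* The ordering of the numbers $Z_i^\top\tilde\gamma$ is determined by the signs of $n(n-1)/2$ linear forms on $\mathbb R^r$. These forms have at most $\{n(n-1)+1\}^r\le n^{2r}$ sign patterns. Along a given ordering, a vector of $\mathcal V$ consists of at most $J$ monotone runs. A run is determined by its direction and by the number of times it takes each of the $O(\log^2n)$ grid values. Hence $\log|\mathcal V|\le2r\log n+C\log^3n$.

The functions on a unit interval with derivatives up to order $s$ bounded by $b_n$ have a $(\rho/2)$-net of logarithmic size at most $C(b_n/\rho)^{1/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Use this on at most $b_n+1$ unit intervals. Combine it with a net of mesh $\rho/(2b_nn^B)$ for $\theta$, whose logarithmic size is at most $Cr\log n$. Since $|g'|\le b_n$, the result is a $\rho$-net for $f$. □

The next lemma is a Marchenko–Pastur approximation, proved by the usual leave-one-out argument. We include the proof because $m/n$ may tend to zero and no limiting spectrum is assumed.

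**Lemma A.2** *Let $K_0$ be a fixed positive semidefinite $n\times n$ matrix. Let $E$ be an $n\times m$ matrix with independent centred entries of variance one and bounded sub-Gaussian norm, where $m\to\infty$. Suppose that $\tau\,\mathrm{tr}\{K_0(I+\tau K_0)^{-1}\}=m$ and $\tau\|K_0\|=O(1)$. Then $K=K_0-K_0E(E^\top K_0E)^-E^\top K_0$ satisfies*

$$\mathrm{tr}\,K=\{1+o_p(1)\}m/\tau.$$

*Proof* Rescale so that $\tau=1$, and put $G=K_0(I+K_0)^{-1}$. Then $\mathrm{tr}\,G=m$, $\|G\|\le1-c$ and $\mathrm{tr}\,K_0\le Cm$. The matrix $K_0-K$ has rank at most $m$. By eigenvalue interlacing, $\mathrm{tr}\,K$ is at least the sum of all but the $m$ largest eigenvalues of $K_0$. Therefore

$$\mathrm{tr}\,K\ge\mathrm{tr}\,G-m\|G\|\ge cm .$$

Let $x_l$ be column $l$ of $E$, and define $K_{(l)}$ like $K$ but without this column. It is independent of $x_l$, satisfies $\|K_{(l)}\|_{\rm F}^2\le Cm$, and differs from $K$ by a matrix of rank at most one and bounded norm. By (8), uniformly in $l$,

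$$x_l^\top K_{(l)}x_l=\mathrm{tr}\,K+O_p(\sqrt{m\log m}),\qquad x_l^\top K_{(l)}Gx_l=\mathrm{tr}(GK)+O_p(\sqrt{m\log m}).$$

With probability tending to one the first quantities are all positive, and then $E^\top K_0E$ is invertible. The partitioned regression formula gives

$$K_0-K=\sum_{l=1}^m\frac{K_0x_lx_l^\top K_{(l)}}{x_l^\top K_{(l)}x_l}.$$

Multiply by $I-G=(I+K_0)^{-1}$ and take traces to obtain

$$m-\mathrm{tr}\,K+\mathrm{tr}(GK)=m\,\frac{\mathrm{tr}(GK)}{\mathrm{tr}\,K}+O_p(\sqrt{m\log m}).$$

Equivalently, $(m-\mathrm{tr}\,K)\{1-\mathrm{tr}(GK)/\mathrm{tr}\,K\}=o_p(m)$. The second factor is at least $1-\|G\|\ge c$. □

**Lemma A.3** *Let $E$ be an $n\times m$ standard Gaussian matrix with $m\to\infty$, and fix $\delta\in(0,1)$. Suppose that $v_i\ge0$, $\eta>0$ and $\sum_i\eta/(v_i+\eta)\le(1-\delta)m$. With probability tending to one, every unit vector $x$ satisfies $x^\top Vx\ge\delta\eta/2$ or $\|E^\top x\|^2\ge\delta^2m/64$.*

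*Proof* Let $T$ be the set of unit vectors with $x^\top Vx\le\delta\eta/2$. It lies in the ellipsoid $x^\top(V+\eta I)x\le(1+\delta/2)\eta$. Its Gaussian width $w(T)$ is therefore at most

$$\{(1+\delta/2)\eta\,\mathrm{tr}(V+\eta I)^{-1}\}^{1/2}\le(1-\delta/4)\sqrt m .$$

By the inequality of Gordon (1988), $\min_{x\in T}\|E^\top x\|\ge\sqrt{m-1}-w(T)-y$ with probability at least $1-\exp(-y^2/2)$. Take $y=\delta\sqrt m/16$. □

### Proof of Theorem 2.2

*Proof* Round $v+t$ up to the grid to get $u\in\mathcal V$, and put $K=K(u)$. Then

$$(1+1/\log n)^{-1}K(v+t)\preceq K\preceq K(v+t).$$

By (5), $\mathrm{tr}\,K\ge D\|K\|$, so (3) holds. Also $KVK\preceq K$ and $\mathrm{tr}\,K^2\le(\mathrm{tr}\,K)^2/D$. Assumption 2 yields

$$E\|K\varepsilon\|^2\le\mathrm{tr}\,K,\qquad\mathrm{Var}\|K\varepsilon\|^2\le C\,\mathrm{tr}\{(KVK)^2\}\le\frac{C(\mathrm{tr}\,K)^2}D,$$

$$E\|K\varepsilon\|_4^4\le C\sum_i(KVK)_{ii}^2\le\frac{C(\mathrm{tr}\,K)^2}D .$$

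Since $L^2/D\to0$, we get $S(K\varepsilon)\le\{1+o_p(1)\}\mathrm{tr}\,K$.

Choose $\tilde f\in\mathcal F$ within $\rho$ of $f$. Because $K\preceq(V+tI)^{-1}$, condition (5) gives

$$S\{K(f-\tilde f)\}\le(1+L)\|K\|\,\rho^2\sum_i(v_i+t)^{-1}=o(\mathrm{tr}\,K).$$

The function $S^{1/2}$ is a norm. Hence the candidate $(u,\tilde f)$ has $S_j\le\{1+o_p(1)\}/\mathrm{tr}\,K$, and Theorem 2.1 completes the proof. □

### Proof of Theorem 2.3

*Proof* Put $\delta_1=\delta/3$, $d^*=(1+2\delta_1)d$, $\tau=\tau_{d^*}$ and $t=\delta_1\tau$. From (6), $\tau\le n^Bd^*/(n-d^*)$. Together with (7), this shows that $t\in[n^{-B},n^{B+1}]$ for large $n$.

Let $K_0=K_{(1,Z)}(v+t)$. Since $r=o(d)$, for large $n$,

$$\tau\,\mathrm{tr}\,K_{(1,Z)}(v+t+\tau)\ge\sum_i\frac{\tau}{v_i+(1+\delta_1)\tau}-(r+1)\ge\frac{d^*}{1+\delta_1}-r-1\ge d .$$

So some $\tau'\le\tau$ satisfies $\tau'\mathrm{tr}\{K_0(I+\tau'K_0)^{-1}\}=d$, and $\tau'\|K_0\|\le1/\delta_1$. Append independent Gaussian columns to $\Xi_2$ to obtain a matrix $E$ with $d$ columns. The columns of $W$ lie in the span of $(1,Z,E)$, so Lemma A.2 gives

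$$\mathrm{tr}\,K(v+t)\ge\{1+o_p(1)\}d/\tau'\ge\{1+o_p(1)\}d/\tau .$$

Consequently $R(t)\ge t\,\mathrm{tr}\,K(v+t)\ge\delta_1d/2\ge2D$ with probability tending to one. Also

$$\rho^2\log n\sum_i(v_i+t)^{-1}\le\frac{d^*\rho^2\log n}{\delta_1\tau}=o(d).$$

Theorem 2.2, applied conditionally on the controls, gives $\hat S\le\{1+o_p(1)\}\tau/d$. Finally, $\tau_{(1+\delta)d}\ge\tau(1+3\delta_1)/(1+2\delta_1)$, because $\tau_m/m$ increases. □

### Proof of Theorem 2.4

*Proof* We use a standard Bayes bound. Take a Gaussian linear model whose error covariance is known given the design, and let $1/\mathcal I$ be the conditional variance of the generalized least squares estimator of $\beta_1$. Under a $N(0,\kappa I)$ prior, the posterior of $\beta_1$ is normal, and its variance tends to $1/\mathcal I$ as $\kappa\to\infty$. Hence every estimator satisfies

$$\sup_\beta P(|\tilde\beta_1-\beta_1|>y)\ge E\{2\Phi(-y\,\mathcal I^{1/2})\}.\tag{12}$$

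Here $\mathcal I=\xi^\top K_{X^{(2)}}(v)\xi$, where $\xi$ is the first column of $X$. Put

$$m=p-1,\qquad\delta_1=\delta/3,\qquad\eta=\tau_{(1-\delta_1)m},\qquad t=\delta_1^2\eta .$$

By Lemma A.3, with probability tending to one, $x^\top Vx\ge\delta_1\eta\|x\|^2/2$ for all $x$ orthogonal to the columns of $X^{(2)}$. On this event,

$$K_{X^{(2)}}(v)\preceq(1+2\delta_1)K_{X^{(2)}}(v+t)\preceq(1+2\delta_1)K_E(v+t),$$

where $E$ consists of the first $m'=\lfloor(1-2\delta_1)m\rfloor$ columns of $X^{(2)}$.

Let $\tau'$ solve $\sum_i\tau'/(v_i+t+\tau')=m'$. Clearly $\tau'\ge\tau_{m'}$. Also $\tau'\le\eta$, since

$$\sum_i\frac{\eta}{v_i+t+\eta}\ge\frac{(1-\delta_1)m}{1+\delta_1^2}\ge m' .$$

Lemma A.2 with $K_0=(V+tI)^{-1}$ gives $\mathrm{tr}\,K_E(v+t)=\{1+o_p(1)\}m'/\tau'$. The norm of this matrix is at most $1/t$, which is negligible compared with its trace. By (8), with probability tending to one,

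$$\mathcal I\le(1+2\delta_1)\{1+o_p(1)\}\,m'/\tau_{m'}\le p/\tau_{(1-\delta)p}.\tag{13}$$

Substitution in (12) proves the theorem. □

### Proof of Theorem 3.1

*Proof* By (4) and the conditions on $n-q$, we have $H=o(n-q)$. Thus $D/H\to\infty$ and $D=o(n-q)$. Take $t=1/n$. The $n-q$ nonzero eigenvalues of $K(v+t)$ lie between two positive constants, so $R(t)\ge c(n-q)$ and (5) holds. Since $\mathrm{tr}\,K(v+t)=\{1+o(1)\}\mathrm{tr}\,K(v)$, Theorem 2.2 gives the result. □

### Proof of Theorem 3.2

*Proof* *Step 1: the size of $\tau_m$.* Let $v_i=|Z_i^\top\theta|^a$. As $\tau\to0$, the mean of $\sum_i\tau/(v_i+\tau)$ is equivalent to

$$n\tau E|U|^{-a},\qquad\sqrt{2/\pi}\,n\tau\log(1/\tau),\qquad c_an\tau^{1/a}$$

for $a<1$, $a=1$ and $a>1$ respectively. The last case uses $\int_0^\infty(1+x^a)^{-1}dx=(\pi/a)/\sin(\pi/a)$. The summands lie in $[0,1]$, so the variance of the sum is at most its mean. Evaluate the sum at $\tau=(1\pm\delta)m\sigma_n^2(m)$ and use monotonicity. This gives

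$$\tau_m/m=\{1+o_p(1)\}\sigma_n^2(m)\qquad\text{whenever }m\to\infty,\ m=o(n).\tag{14}$$

*Step 2: upper bounds.* Take any sequence of laws in $\mathcal P_a$ and condition on $Z$. With probability tending to one, $\max_i|Z_i^\top\theta|\le2\sqrt{\log n}$ and $\max_i\|Z_i\|\le n$. Assumptions 1–4 then hold with $J=2$, $b_n=\exp(C\sqrt{\log n})$ and a large enough $B$.

Choose $\rho^2=(d/n)^{\max(a,1)}/\log^3n$. The condition on $s$ gives $H=o(d)$, and (14) gives the rest of (7). Theorem 2.3 and (14), with $\delta\to0$, prove part 1. In the cases of part 2, $\omega_n$ can be chosen so that $\sigma_n(d)/\sigma_n(p+r)\to1$. Since $\hat Q\to1$ and coverage holds at every level, the upper bound in part 2 follows.

*Step 3: lower bounds with a known index.* In all the lower bounds, $X$ is standard Gaussian and independent of $(Z,\varepsilon)$, and $U$ denotes the first coordinate of $Z$. First take $g=0$, $Z^\top\theta=U$ and errors $N(0,|U|^a)$.

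If $a<1$, then $\mathcal I\le\sum_i\xi_i^2|U_i|^{-a}=\{1+o_p(1)\}nE|U|^{-a}$, and (12) completes part 2. If $a\ge1$ and $p\ge r$, then (12), (13) and (14) give the lower bounds in parts 2 and 3. By passing to subsequences, it remains to treat $a\ge1$ and $r>p$. In that case $r=n^{\mu+o(1)}$, and we set $\beta^{(2)}=0$.

*Step 4: hiding the variance index, $1\le a<2$.* Let $g=0$. We construct laws in $\mathcal P_a$ whose mixture is close to a Gaussian model with small information.

Fix $\delta\in(0,1/2)$ and let $h\to0$. For $\lambda\in\{\pm(r-1)^{-1/2}\}^{r-1}$, put

$$\theta_\lambda=\frac{(1,h\lambda^\top)^\top}{\sqrt{1+h^2}},\qquad y=\big|\,|U|-h|Z_{-1}^\top\lambda|\,\big|,$$

where $Z_{-1}$ holds the last $r-1$ coordinates of $Z$. For large $n$ we have $|Z^\top\theta_\lambda|^a\ge(1-\delta)y^a$. For a constant $R$, define

$$b=b(U)=\begin{cases}\delta(2-a)h/4,&|U|\le Rh,\\(1-\delta)|U|,&|U|>Rh,\end{cases}\qquad \kappa(U)=E\{(b/y)^{a/2}1(y<b)\mid U\}.$$

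Given $U$, the density of $|U|-h|Z_{-1}^\top\lambda|$ is at most $1/h$. If $|U|>Rh$, this density is at most $h^{-1}\exp\{-\delta^2U^2/(2h^2)\}$ on $(-b,b)$. Since $\int_{-b}^b(b/|x|)^{a/2}dx=4b/(2-a)$, a large enough $R=R(\delta,a)$ gives

$$\kappa(U)\le\delta,\qquad E\kappa(U)\le Ch.\tag{15}$$

Let $\phi_x$ be the centred normal density with variance $(1-\delta)^2x^a$. Note that $\phi_y\le(b/y)^{a/2}\phi_b$ when $y<b$. Under $P_\lambda$, let the density of $\varepsilon$ given $Z$ be $\phi_y$ if $y<b$, and otherwise let it be

$$\bar\phi=\frac{\phi_b-E\{\phi_y1(y<b)\mid U\}}{1-P(y<b\mid U)} .$$

By (15), $\bar\phi$ is a symmetric probability density with $\bar\phi\le\phi_b/(1-\delta)$. In both cases the variance is at most $(1-\delta)y^a$, and the fourth moment is at most $3(1-\delta)^2y^{2a}$. Hence $P_\lambda$ belongs to $\mathcal P_a$.

Let $P_0$ be the law under which $\varepsilon$ has density $\phi_{b(U)}$ given $Z$. For one observation write $dP_\lambda/dP_0=1+\psi_\lambda$. For fixed $(U,\varepsilon)$, the construction makes $\psi_\lambda$ an even function, with mean zero, of the standard normal variable $Z_{-1}^\top\lambda$.

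On $\{y<b\}$ we have $E_0(\psi_\lambda^2\mid Z)\le(b/y)^{a/2}$, and on the complement $|\psi_\lambda|\le2\kappa(U)$. Thus $E_0\psi_\lambda^2\le3E\kappa(U)\le Ch$. The Hermite expansion of $\psi_\lambda$ in $Z_{-1}^\top\lambda$ contains only even degrees of at least two, so

$$0\le E_0(\psi_\lambda\psi_{\lambda'})\le Ch(\lambda^\top\lambda')^2 .$$

Let $\bar P$ be the uniform mixture of the $n$-fold products $P_\lambda^n$. For independent uniform $\lambda$ and $\lambda'$, the product $\lambda^\top\lambda'$ is an average of $r-1$ independent signs. The usual second moment calculation (Ingster and Suslina 2003) gives, when $2Cnh<r-1$,

$$1+\chi^2(\bar P,P_0^n)\le E\exp\{Cnh(\lambda^\top\lambda')^2\}\le\Big(1-\frac{2Cnh}{r-1}\Big)^{-1/2}.\tag{16}$$

For each $\beta_1$, the data are the same function of $(X,Z,\varepsilon)$ under both laws. So (16) bounds the total variation distance between the laws of the data, uniformly in $\beta_1$. Under $P_0^n$, the bound (12) holds with

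$$\mathcal I=(1-\delta)^{-2}\sum_i\xi_i^2\,b(U_i)^{-a}.$$

If $a=1$, take $h=r/(n\log n)$, so that the distance tends to zero. We have

$$E\mathcal I=\{1+o(1)\}(1-\delta)^{-3}\sqrt{2/\pi}\,n\log(n/r),\qquad\mathrm{Var}\,\mathcal I\le Ch^{-1}E\mathcal I=o\{(E\mathcal I)^2\}.$$

Applying (12) and letting $\delta\to0$ completes part 2.

If $1<a<2$, take $h=c_1r/n$, with $c_1$ so small that the distance is at most $1/4$. Then $E\mathcal I\le Cnh^{1-a}\le Cn^ar^{1-a}$. Markov's inequality and (12) give part 3.

*Step 5: hiding the mean index, $a\ge2$.* Put

$$\ell=c_1r/n,\qquad\eta=\min\{\ell^a,\ \ell^2/(200\log n)\},\qquad v_0(U)=(|U|/2)^a1(|U|>\ell).$$

Draw $\lambda\sim N(0,\eta r^{-1}I_{r-1})$. Let $\theta=(1,\lambda^\top)^\top/(1+\|\lambda\|^2)^{1/2}$, and let $g$ be the linear function with $g(Z^\top\theta)=U+Z_{-1}^\top\lambda$. Let the errors be normal with variance $\min\{v_0(U),|Z^\top\theta|^a\}$. This law belongs to $\mathcal P_a$ when $\|\lambda\|\le1$.

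With probability tending to one, $\|\lambda\|^2\le2\eta$ and $\max_i|Z_{-1,i}^\top\lambda|\le2\|\lambda\|\sqrt{\log n}\le\ell/5$. Then every error variance equals $v_0(U_i)$. Up to $o(1)$ in total variation, uniformly in $\beta_1$, the mixture over $\lambda$ is therefore the model in which, given the covariates,

$$(Y_i-U_i)_{i\le n}\sim N(\xi\beta_1,\Sigma),\qquad\Sigma=V_0+\eta r^{-1}Z_{-1}Z_{-1}^\top .$$

Here $V_0=\mathrm{diag}\{v_0(U_i)\}$, and $Z_{-1}$ now denotes the $n\times(r-1)$ data matrix.

The sum $\sum_i\eta/\{v_0(U_i)+\eta\}$ has mean at most $Cn\ell$, and its variance is at most its mean. For small $c_1$ it is thus at most $r/4$ with probability tending to one. Lemma A.3, applied given the $U_i$ with $\delta=1/2$, shows that $\Sigma\succeq c\eta I$. Since also $\Sigma\succeq V_0$, we get $\Sigma\succeq c(V_0+\eta I)$, and so

$$\mathcal I=\xi^\top\Sigma^{-1}\xi=O_p(r/\eta).$$

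The quantity $\eta/r$ is of order $r^{a-1}/n^a$ for $a>2$, and of order $r/(n^2\log n)$ for $a=2$. Now (12) gives part 3. □
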